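\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\renewcommand\labelenumi{(\roman{enumi})}

\begin{document}

\title{Ranking Without Sample-Size Artefacts When the Prior Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When units are measured with different precisions, point estimates tend to put the noisy units at the extremes of a ranking, and posterior means tend to put the precise units there. Gelman and Price (1999) showed how this creates false patterns in maps. Call a ranking \emph{neutral} if it is a uniformly random permutation whenever the true values are independent draws from a common prior. We give a randomised ranking, with no tuning parameter, that is exactly neutral for every prior and every number of units. It applies whenever the less precise observations can be simulated from the more precise ones, as with normal, Poisson and binomial data. In these three models it is also nearly efficient for every prior with finite mean. If $N$ units, including a given unit, are at least as precise as that unit, then the covariance between its value and its rank is at least $(N-1)/(N+1)$ times the largest that neutrality would allow with the prior known. For normal errors we prove two converses: no neutral procedure can guarantee a larger fraction, for any $N$; and with three or more units whose variances are not all equal, no non-randomised monotone ranking is neutral.
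\end{abstract}

\subsection*{keywords}
Empirical Bayes; ranking; disease mapping; unequal sample sizes; sequential ranks

\section{Introduction}

Suppose that we rank the counties of a country by the rate of some disease, and shade the top tenth on a map. A reader who sees a cluster of shaded counties will look for a cause. However, the counties have different populations, so their rates are estimated with different precisions, and the chance of being shaded depends on the precision. Since small counties tend to lie near one another, the map can show a clear pattern when the true rates have none. The same difficulty arises in league tables of schools or hospitals, where the chance of being singled out depends on the size of the institution.

A simple example shows the size of the effect. Let the true values be standard normal. Let half of a large collection of units be measured almost exactly, and the other half with error variance 3. If we rank by point estimates, the top tenth contains about 17\% of the noisy units and 3\% of the precise ones. If we rank by posterior mean, using the correct prior, it contains about 3\% of the noisy units and 17\% of the precise ones. The Bayesian correction has reversed the artefact without reducing it.

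Gelman and Price (1999) demonstrated these artefacts for normal and Poisson models, under the title ``All maps of parameter estimates are misleading''. Kenney, He and Gu (2016) observe that the remedy would be a ranking under which the distribution of a unit's rank does not depend on its standard error. They note that such a ranking can be calculated when the prior is known. The main message of their paper, however, is that the prior is hard to choose and that a poor choice can damage a ranking badly. This leaves the question of whether the artefacts can be removed without knowing the prior, and how much information must be sacrificed to remove them.

With a known prior, the solution is to replace each observation by its percentile in its own marginal distribution. This is the quantile transformation used for demographic parity in fair prediction (Chzhen \emph{et al.}, 2020; Le Gouic \emph{et al.}, 2020), and Emelianov \emph{et al.} (2020) study such parity constraints for selection from two groups with different noise levels. Without the prior there are two easy substitutes. We can use ranks within groups of equal precision, which is the source of the distribution-free guarantee of Chzhen \emph{et al.}, but this needs large groups. Or we can add noise until every unit is as imprecise as the worst, which can destroy nearly all the information. Other work on ranking with an unknown or misspecified prior concerns expected loss, error rates or consistency (Henderson and Newton, 2016; Kenney, 2019; Coey and Hung, 2022; Gu and Koenker, 2023; Azizzadenesheli \emph{et al.}, 2023; Chen \emph{et al.}, 2025). We do not know of an earlier method that removes the artefacts exactly and efficiently when all the precisions may differ.

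The aim of this paper is to give such a method. We insert the units into a list one at a time, from the most precise to the least. Each new unit is compared with artificially degraded copies of the earlier observations, but the degradation is never allowed to reorder the earlier units. The result is exactly a uniformly random permutation, whatever the prior, although each unit is placed using its own observation at full precision. Two ingredients are classical. The sequential ranks of an independent, identically distributed sample are independent (R\'enyi, 1962), a fact that also underlies online conformal prediction (Vovk \emph{et al.}, 2005). Relabelling independently moving particles so that their order is preserved is the collision rule of Harris (1965). The contribution here is to combine them across observations with different distributions, and to find the sharp efficiency guarantee for the result.

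Formally, there are $n$ units whose parameters $\theta_1,\ldots,\theta_n$ are independent draws from an unknown prior $G$. Given the parameters, the observations are independent, and $X_i$ has a known distribution $P_{i,\theta_i}$. The main example is $X_i\sim N(\theta_i,v_i)$ with known variance $v_i>0$. A ranking is a permutation $R=(R_1,\ldots,R_n)$ of $1,\ldots,n$, with $R_i=n$ for the top unit. It may depend on the data and on independent random numbers. It is \emph{neutral under $G$} if it is uniformly distributed over the $n!$ permutations, and \emph{neutral} if this holds for every $G$. A neutral ranking makes every set of $k$ units equally likely to be the top $k$, so it creates no false patterns of any kind in this model.

Section~\ref{Theory} defines the method and gives the main theorems. Section~\ref{Shapes} describes its ranking thresholds. Section~\ref{Cost} compares it with ranking by posterior means and by point estimates, and Section~\ref{Conclusions} concludes. Proofs are in the appendices.

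\section{Theory}\label{Theory}

\subsection{Nested observations}

We call the observations \emph{nested} if the units can be numbered so that for each $l<n$ there is a Markov kernel $K_l$, not depending on $\theta$, that turns a draw from $P_{l,\theta}$ into a draw from $P_{l+1,\theta}$. This is the ordering of experiments of Blackwell (1953). We say that $K_l$ \emph{degrades} an observation. The examples we have in mind are the following.
\begin{itemize}
\item For normal errors with $v_1\leqslant\cdots\leqslant v_n$, add independent $N(0,v_{l+1}-v_l)$ noise.
\item For Poisson counts with means $e_l\theta_l$, where $e_1\geqslant\cdots\geqslant e_n$, keep each event with probability $e_{l+1}/e_l$.
\item For binomial counts, keep a random subset of the trials.
\item If each unit has some number of independent replicate measurements, discard some of them. Here $\theta_i$ can be the whole distribution of a measurement on unit $i$, so no error model is needed.
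\end{itemize}

Observations from the $l$th model are compared by a real score $s_l(x)$, which is $x$ itself in the first three examples. We assume that scores have continuous distributions. For counts this is arranged by adding an independent uniform $(0,1)$ variable, which is removed before each degradation and redrawn afterwards. Let $F_i$ be the marginal distribution function of $s_i(X_i)$, and let
$$U_i=F_i(s_i(X_i))$$
be the true percentile of unit $i$. The $U_i$ are independent and uniform, but we cannot compute them without $G$.

When consecutive units have the same model and score, we take $K_l$ to be the identity. We let $N_i\geqslant i$ be the last index in the run of such units containing $i$. For normal errors, $N_i$ is the number of units with $v_j\leqslant v_i$.

We call nested observations \emph{monotone} if $\theta$ and the observations are real, $s_l(x)=x$, each $K_l(x,\cdot)$ is stochastically non-decreasing in $x$, and each model has a monotone likelihood ratio. The last condition makes the posterior mean $m_i(x)=\E(\theta_i\mid X_i=x)$ non-decreasing. The normal, Poisson and binomial examples are all monotone.

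\subsection{Insertion ranking}

We maintain a \emph{list} of units, ordered from bottom to top, and a \emph{pool} of observations. At stage 1 the list contains unit 1 and the pool contains $X_1$. To pass from stage $l$ to stage $l+1$:
\begin{enumerate}
\item Degrade each of the $l$ members of the pool independently, using $K_l$. Leave the list as it is.
\item Count the number $B_{l+1}$ of members of the pool with a lower score than $X_{l+1}$. Insert unit $l+1$ into the list with exactly $B_{l+1}$ units below it.
\item Add $X_{l+1}$ to the pool.
\end{enumerate}
The \emph{insertion ranking} is the list at stage $n$.

For example, suppose that at stage 2 unit 1 is below unit 2 and the pool is $\{0.1,1.0\}$. Suppose that these numbers are degraded to $0.9$ and $0.6$ respectively, and that $X_3=0.8$. One member of the pool is below $X_3$, so the new list is $1,3,2$. The two numbers have crossed, but units 1 and 2 have not.

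\begin{theorem}\label{Neutral}
Suppose that the observations are nested. For every $n$ and every prior $G$:
\begin{enumerate}
\item The insertion ranking is a uniformly random permutation. This remains true if $\theta_1,\ldots,\theta_n$ are only exchangeable.
\item If $Y_i$ is the member of the final pool with the $R_i$th lowest score, then $Y_1,\ldots,Y_n$ are independent, each with the marginal distribution of $X_n$.
\item For each unit,
$$\E\left(\frac{R_i}{n+1}-U_i\right)^2\leqslant\frac{2}{3(N_i+1)}.$$
\end{enumerate}
\end{theorem}

By (i), any classical rank test for association with a covariate, or for spatial clustering, has its usual exact null distribution when applied to $R$. This holds even if the covariate or the location is strongly related to the precision. Part (ii) provides a map of values with the same property. Part (iii) shows that little is distorted: averaged over units, the mean squared error in the percentile is at most $2\log(n+1)/(3n)$, however widely the precisions vary. It follows that two runs on the same data give similar rankings when $n$ is large.

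\subsection{Efficiency}

We use the loss function studied by Kenney, He and Gu (2016). The loss at cutoff $k$ is the sum of the $k$ largest $\theta_i$ minus the sum over the $k$ top-ranked units, and the total loss is the sum of these over $k$. Assume that $G$ has a finite mean. Compared with a ranking that ignores the data, $R$ reduces the expected loss at cutoff $k$ by $\sum_i\Cov(\theta_i,\one\{R_i>n-k\})$. It therefore reduces the expected total loss by
$$J=\sum_{i=1}^n\Cov(\theta_i,R_i),$$
which we call its \emph{gain}. We write $J_I$ for the gain of the insertion ranking, and $J^*$ for the supremum of the gains of rankings that are neutral under $G$, including those that use knowledge of $G$.

For monotone observations we can write $m_i(X_i)=\mu_i(U_i)$, with $\mu_i$ non-decreasing. For $1\leqslant k<n$ and $\alpha=k/n$, define
$$\Gamma_i=\Cov(\theta_i,U_i),\qquad \Gamma_{i,k}=\Cov(\theta_i,\one\{U_i>1-\alpha\}).$$
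Ranking by the true percentiles $U_i$ is neutral under $G$, and has $\Cov(\theta_i,R_i)=(n-1)\Gamma_i$. We call it the \emph{percentile ranking}, and write $J_Q=(n-1)\sum_i\Gamma_i$ for its gain.

To state our bound, put $N=N_i$ and take three independent objects: a uniform index $r\in\{1,\ldots,N\}$; the order statistics $T_{(1)}<\cdots<T_{(N)}$ of $N$ independent uniform variables; and a uniformly random subset $S_{(1)}<\cdots<S_{(N)}$ of $\{1,\ldots,n\}$. For a non-decreasing function $\psi$ of the rank, let
$$L_i(\psi)=\Cov\bigl(\mu_i(T_{(r)}),\psi(S_{(r)})\bigr).$$

\begin{theorem}\label{Efficient}
Suppose that the observations are nested and monotone, and that $G$ has a finite mean.
\begin{enumerate}
\item Any ranking for which $R_i$ is uniform under $G$ satisfies
$$\Cov(\theta_i,R_i)\leqslant n\Gamma_i,\qquad \Cov(\theta_i,\one\{R_i>n-k\})\leqslant\Gamma_{i,k}.$$
\item The insertion ranking satisfies $\Cov(\theta_i,\psi(R_i))\geqslant L_i(\psi)$ for every unit and every non-decreasing $\psi$. In particular, for every $1\leqslant k<n$,
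\begin{align}
\Cov(\theta_i,R_i)&\geqslant\frac{N_i-1}{N_i+1}\,(n+1)\Gamma_i,\label{linear}\\
\Cov(\theta_i,\one\{R_i>n-k\})&\geqslant\left(1-\frac{1}{\sqrt{2N_i\alpha(1-\alpha)}}\right)\Gamma_{i,k}.\label{topk}
\end{align}
\item We have $J^*-J_I\leqslant 2n\Gamma_1\log(n+1)$, and $\Gamma_1\leqslant\frac14\E|\theta_1-\theta_2|$.
\end{enumerate}
\end{theorem}

For a fixed non-degenerate prior and normal errors with bounded variances, $J^*$ has order $n^2$. The relative cost of not knowing the prior is then $O(\log n/n)$. The theorem itself needs no bound on the variances, and no condition on the tails of $G$ beyond a finite mean.

The guarantee is weakest for the few most precise units, because there are few other units that can be degraded to their level. The next theorem shows that every neutral procedure has this weakness, to exactly the same extent.

\begin{theorem}\label{Sharp}
Fix $1\leqslant N<n$, a prior $G$ with finite mean, a non-decreasing $\psi$ and $\epsilon>0$. There is a $V>1$ with the following property. If the errors are normal, with $v_1=\cdots=v_N=1$ and $v_l\geqslant V$ for $l>N$, then every neutral ranking satisfies, under $G$,
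$$\frac1N\sum_{i=1}^N\Cov(\theta_i,\psi(R_i))\leqslant L_1(\psi)+\epsilon.$$
For $\psi(j)=j$, we have $L_1(\psi)=\frac{N-1}{N+1}(n+1)\Gamma_1$.
\end{theorem}

Thus the bound $L_i(\psi)$ is best possible for each $N$, each prior and each $\psi$. Since the percentile ranking achieves $(n-1)\Gamma_i$, letting $n$ grow shows that $(N-1)/(N+1)$ cannot be replaced by any larger function of $N$. Taking $N=1$ shows that the bound in Theorem~\ref{Efficient}(iii) cannot be improved, uniformly over variances, by more than a factor of order $\log n$.

\subsection{The need for randomisation}

Call a non-randomised ranking \emph{monotone} if the top unit stays on top when its own observation is raised or any other observation is lowered. This includes ranking by point estimates, by one-sided $p$-values, and by posterior mean under any fixed prior.

\begin{theorem}\label{Impossible}
Suppose that the errors are normal, that $n\geqslant3$, and that the variances are not all equal. For every non-randomised monotone ranking, there is a prior with at most two support points under which the units are not all equally likely to be ranked top.
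\end{theorem}

In this sense the title of Gelman and Price is a theorem about non-randomised monotone rankings. The restriction $n\geqslant3$ is needed, since for two units $X_1-X_2$ is symmetric about zero under every prior.

\section{Shapes of ranking thresholds}\label{Shapes}

Kenney, He and Gu (2016) compare ranking methods through their \emph{isotaxes}, the curves of equal rank in the plane of estimate $x$ and variance $v$. By Theorem~\ref{Neutral}(iii), the insertion ranking approximates the percentile ranking, whose isotaxes are easy to describe. For normal errors, let $F_v$ and $f_v$ be the marginal distribution function and density at variance $v$. An isotaxis is a curve on which $F_v(x)$ is constant. Since $\partial F_v/\partial v=\frac12f_v'$, it satisfies
$$\frac{dx}{dv}=-\frac{f_v'(x)}{2f_v(x)}.$$
The posterior mean is $x+vf_v'(x)/f_v(x)$. For a smooth positive prior density $\pi$, its isotaxes therefore leave the axis $v=0$ with $dx/dv=-\pi'(x)/\pi(x)$, while those of the point estimate have $dx/dv=0$. For small errors, then, neutrality calls for half of the Bayesian correction. The insertion ranking makes this correction without estimating $\pi'/\pi$, the quantity that Kenney, He and Gu identify as the crux of choosing a prior.

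\section{The cost of neutrality}\label{Cost}

We have compared the insertion ranking with other neutral rankings. We now compare it with the Bayes rule, which ranks by posterior mean under the true prior, and with ranking by point estimates. Let their gains be $J_B$ and $J_V$, and let $H_i$ be the distribution function of $m_i(X_i)$.

\begin{proposition}\label{Price}
Suppose that the observations are nested and monotone, and that $G$ has a finite mean.
\begin{enumerate}
\item $\displaystyle J_B-J_Q=\frac12\sum_{i<j}\int(H_i(t)-H_j(t))^2\,dt$.
\item $J_Q\geqslant\frac12J_B$, and
$$J_I\geqslant\max\left\{\frac12J_B-2n\Gamma_1\log(n+1),\ \frac{N_1-1}{2(N_1+1)}J_B\right\}.$$
The ratio $J^*/J_B$ can be arbitrarily close to $\frac12$, even for normal errors.
\item If the errors are normal and $G$ has a unimodal density, then $J_Q\geqslant J_V$, strictly unless all variances are equal. If, for such a $G$, the empirical distribution of the variances converges to a non-degenerate distribution on $(0,\infty)$, then $J_I-J_V\geqslant cn^2$ for some $c>0$ and all large $n$.
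\end{enumerate}
\end{proposition}

The integral in (i) is half the energy distance between the two distributions of posterior means (Sz\'ekely and Rizzo, 2013). Part (iii) covers the normal and exponential priors, and the Pareto priors with finite mean. In large problems with such priors, removing the artefacts from the ranking by point estimates also reduces its loss.

For a normal prior with variance $\tau^2$ and normal errors, the comparison is explicit. The posterior mean of unit $i$ is normal with standard deviation $b_i=\tau^2/\sqrt{\tau^2+v_i}$. Each gain is a sum over pairs of units. By the formulae in Appendix~\ref{AppPrice}, the pair $i,j$ contributes $\pi^{-1/2}\{(b_i^p+b_j^p)/2\}^{1/p}$, with $p=2$ for $J_B$, $p=1$ for $J_Q$ and $p=-2$ for $J_V$. Table~\ref{NormalTable} gives some values. As $b_j/b_i\to1$, the percentile ranking recovers three quarters of the difference between the other two.

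\begin{table}[htbp]
\centering
\caption{Contribution of one pair to the gain under a normal prior, as a fraction of its contribution to the Bayes gain, where $\kappa=b_j/b_i$.}\label{NormalTable}
\begin{tabular}{llcccc}
\hline
Ranking & Formula & $\kappa=0.8$ & $\kappa=0.5$ & $\kappa=0.2$ & $\kappa\to0$\\
\hline
Percentile & $(1+\kappa)/\sqrt{2(1+\kappa^2)}$ & 0.994 & 0.949 & 0.832 & 0.707\\
Point estimate & $2\kappa/(1+\kappa^2)$ & 0.976 & 0.800 & 0.385 & 0\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{Conclusions}

For nested observations, the artefacts described by Gelman and Price can be removed exactly, in finite samples, without choosing or estimating a prior. For monotone models and priors with finite mean, the cost of not knowing the prior is at most a fraction $2/(N_i+1)$ of the contribution of unit $i$ to the gain, and no neutral method can guarantee less. Neutrality does have a cost relative to the Bayes rule with a known prior, so posterior means remain preferable when the prior is trusted and expected loss is the only concern. Insertion ranking is meant for cases where patterns in the ranking will be interpreted, or where units of different sizes should face the same chances.

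\subsection{Future Work}

We do not know whether the logarithm in Theorem~\ref{Efficient}(iii) is necessary. Theorem~\ref{Sharp} shows that the bound for each unit is sharp, but it uses different variances for different $N$. We also do not know whether monotonicity can be dropped from Theorem~\ref{Impossible}.

Our efficiency results assume that the true values are unrelated to the precisions. Chen (2022) documents applications where this fails. It would be useful to know the power of rank tests based on the insertion ranking against such alternatives, and against spatial dependence. Finally, error distributions of different shapes need not be nested, and it is open how efficient an exactly neutral ranking can then be.

\appendix

\section{Neutrality}

\begin{proof}[Proof of Theorem~\ref{Neutral}]
Let $C_l$ be the pool at stage $l$, sorted by score, and let $\Pi_l$ be the list. We claim that
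\begin{equation}\label{invariant}
\begin{gathered}
C_l\text{ is distributed as a sorted sample of $l$ independent copies of }X_l,\\
\Pi_l\text{ is a uniformly random ordering, and }\Pi_l\text{ is independent of }C_l.
\end{gathered}
\end{equation}
This is clear for $l=1$. Suppose it holds at stage $l$, and let $C'$ be the degraded pool, sorted by the score $s_{l+1}$. The kernel $K_l$ carries the marginal distribution of $X_l$ to that of $X_{l+1}$, so $C'$ is distributed as a sorted sample of $l$ independent copies of $X_{l+1}$. It is a function of $C_l$ and fresh random numbers, so $\Pi_l$, $C'$ and $X_{l+1}$ are independent.

In an independent, identically distributed sample with no ties, the rank of the last member is uniform and independent of the sorted sample. Hence $B_{l+1}$ is uniform on $\{0,\ldots,l\}$ and independent of $C_{l+1}$, and $C_{l+1}$ has the required distribution. The pair $(B_{l+1},C_{l+1})$ is a function of $(C',X_{l+1})$, so it is independent of $\Pi_l$. Insertion is a bijection from pairs $(\Pi_l,B_{l+1})$ to lists of $l+1$ units. This proves (\ref{invariant}) at stage $l+1$.

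Taking $l=n$ gives the first statement in (i). It also gives (ii), because a sorted sample rearranged by an independent uniform permutation is an independent, identically distributed sample.

For the exchangeable case, fix a permutation and let $p(t_1,\ldots,t_n)$ be the probability of obtaining it when $\theta_i=t_i$. Apply what we have proved to the prior proportional to $\sum_jw_j\delta_{t_j}$. This gives
$$\sum_{j_1,\ldots,j_n}w_{j_1}\cdots w_{j_n}\,p(t_{j_1},\ldots,t_{j_n})=\frac{1}{n!}\Bigl(\sum_jw_j\Bigr)^n$$
for all positive $w_j$. Comparing coefficients of $w_1\cdots w_n$ shows that the average of $p$ over the rearrangements of $(t_1,\ldots,t_n)$ is $1/n!$. This completes (i).

For (iii), fix $i$, put $N=N_i$, and let $r$ be the position of unit $i$ in $\Pi_N$. When unit $i$ is inserted, its position in the list equals the position of $X_i$ in the sorted pool. This stays true up to stage $N$, since the intervening kernels are identities. Together with (\ref{invariant}), this gives
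\begin{equation}\label{position}
X_i=C_N(r),\qquad r\text{ is uniform on }\{1,\ldots,N\}\text{ and independent of }C_N,
\end{equation}
where $C_N(r)$ is the $r$th member of $C_N$. Later insertions do not change the relative order of the first $N$ units. In a uniform permutation, the set of ranks of these units is uniform and independent of their relative order. Therefore
\begin{equation}\label{subset}
\text{given }r,\text{ the rank }R_i\text{ has the distribution of }S_{(r)}.
\end{equation}
Put $W=r/(N+1)$. By (\ref{position}) and (\ref{subset}), both $U_i$ and $R_i/(n+1)$ have conditional mean $W$ given $r$. Both have variance at most $\frac1{12}$. Each therefore has mean squared distance from $W$ at most
$$\frac1{12}-\Var(W)=\frac1{12}-\frac{N-1}{12(N+1)}=\frac1{6(N+1)}.$$
The triangle inequality in $L^2$ gives (iii).
\end{proof}

\section{Efficiency}

We first record some facts about $\Gamma_i$. Write $M_i=m_i(X_i)=\mu_i(U_i)$, and use primes for independent copies. Any ranking depends on $\theta_i$ only through $X_i$, so
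$$\Cov(\theta_i,\psi(R_i))=\Cov(M_i,\psi(R_i)).$$
Since $\mu_i$ is non-decreasing,
\begin{equation}\label{gini}
\E|M_i-M_i'|=\E\{(M_i-M_i')\operatorname{sign}(U_i-U_i')\}=2\E\{M_i(2U_i-1)\}=4\Gamma_i.
\end{equation}
For $i<j$, we can generate a copy of $X_j$ by degrading $X_i$. In that coupling $M_j$ is a conditional expectation of $M_i$, which is itself a conditional expectation of the parameter. Jensen's inequality then gives
\begin{equation}\label{convex}
\E|M_j-M_j'|\leqslant\E|M_i-M_j'|\leqslant\E|M_i-M_i'|\leqslant\E|\theta_1-\theta_2|.
\end{equation}
In particular, $\Gamma_n\leqslant\cdots\leqslant\Gamma_1\leqslant\frac14\E|\theta_1-\theta_2|$.

\begin{proof}[Proof of Theorem~\ref{Efficient}]
(i) The event $A=\{R_i>n-k\}$ has probability $\alpha$, and
$$\{\mu_i(U_i)-\mu_i(1-\alpha)\}\,(\one\{U_i>1-\alpha\}-\one_A)\geqslant0.$$
Taking expectations gives the second bound. Now $\Gamma_{i,k}=c(1-k/n)$, where
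$$c(t)=\int_t^1\{\mu_i(u)-\E\theta_i\}\,du.$$
This function is concave, vanishes at $0$ and $1$, and has integral $\Gamma_i$. The trapezium rule underestimates the integral of a concave function, so $\sum_{k=1}^{n-1}\Gamma_{i,k}\leqslant n\Gamma_i$. Since $R_i=1+\sum_{k=1}^{n-1}\one\{R_i>n-k\}$, the first bound follows.

(ii) Put $N=N_i$, and let $r$ be as in (\ref{position}). We may carry out each degradation by applying the quantile function of $K_l(x,\cdot)$ to a fresh uniform variable, using one such variable for each position in the sorted pool. Let $\xi$ consist of the uniform variables used after stage $N$, together with $X_{N+1},\ldots,X_n$. Then $\xi$ is independent of $(C_N,r)$, and
$$R_i=\Psi(C_N,r,\xi)$$
for a fixed function $\Psi$.

We claim that $\Psi$ is non-decreasing in each coordinate of $C_N$. Run the procedure twice with the same $\xi$. Suppose that at stage $l$ the sorted pools satisfy $C\leqslant\tilde C$ coordinatewise, and the positions of unit $i$ satisfy $\rho\leqslant\tilde\rho$. The kernel is stochastically monotone, and sorting preserves coordinatewise order, so the sorted degraded pools satisfy $C'\leqslant\tilde C'$. Adding the same $X_{l+1}$ to both preserves this order. The new positions of unit $i$ are
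$$\rho+\one\{X_{l+1}\leqslant C'(\rho)\}\qquad\text{and}\qquad\tilde\rho+\one\{X_{l+1}\leqslant\tilde C'(\tilde\rho)\}.$$
The first is at most the second, because $\rho\leqslant\tilde\rho$ and $C'(\rho)\leqslant\tilde C'(\tilde\rho)$. The claim follows by induction.

Now condition on $r$. By (\ref{invariant}) and (\ref{position}), $C_N$ is obtained by sorting $N$ independent variables. Both $M_i=m_i(C_N(r))$ and $\E_\xi\,\psi(\Psi(C_N,r,\xi))$ are non-decreasing functions of those variables. Non-decreasing functions of independent real variables have non-negative covariance whenever it exists (Esary \emph{et al.}, 1967); here one function is integrable and the other is bounded. Using (\ref{subset}), we obtain
$$\E\{M_i\psi(R_i)\mid r\}\geqslant\E(M_i\mid r)\,\E\{\psi(R_i)\mid r\}=\E\{\mu_i(T_{(r)})\mid r\}\,\E\{\psi(S_{(r)})\mid r\}.$$
Averaging over $r$ proves that $\Cov(\theta_i,\psi(R_i))\geqslant L_i(\psi)$.

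It remains to evaluate $L_i$. Write $T=T_{(r)}$. This variable is uniform, and given $T=u$, the variable $r-1$ is binomial with parameters $N-1$ and $u$. Also $\E(S_{(r)}\mid r,T)=r(n+1)/(N+1)$. For $\psi(j)=j$ we therefore get
$$L_i(\psi)=\frac{n+1}{N+1}\Cov(\mu_i(T),r)=\frac{(n+1)(N-1)}{N+1}\,\Gamma_i,$$
which gives (\ref{linear}).

For (\ref{topk}), let $D=\{S_{(r)}>n-k\}$ and $D^*=\{T>1-\alpha\}$. Both have probability $\alpha$. Let
$$q=P(D^*\setminus D)=P(D\setminus D^*).$$
The binomial description of $r$ shows that $P(D\mid T=u)$ is non-decreasing in $u$. For $0<t<1$, put $g(t)=\Cov(\one\{T>t\},\one_{D^*})$ and $e(t)=g(t)-\Cov(\one\{T>t\},\one_D)$. If $t\geqslant1-\alpha$, then
$$g(t)=(1-t)(1-\alpha),\qquad e(t)=P(T>t,\,D^c)\leqslant(1-t)\,q/\alpha.$$
If $t<1-\alpha$, then
$$g(t)=t\alpha,\qquad e(t)=P(T\leqslant t,\,D)\leqslant t\,q/(1-\alpha).$$
In both cases $e(t)\leqslant g(t)\,q/\{\alpha(1-\alpha)\}$. For bounded $Z$ we have $\Cov(\mu_i(T),Z)=\int\Cov(\one\{T>t\},Z)\,d\mu_i(t)$. Integrating our inequality gives
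$$\Cov(\mu_i(T),\one_D)\geqslant\left(1-\frac{q}{\alpha(1-\alpha)}\right)\Gamma_{i,k}.$$
Finally, let $A_1$ count the $T_{(j)}$ above $1-\alpha$, and let $A_2$ count the $S_{(j)}$ above $n-k$. These are independent binomial and hypergeometric variables. Each has mean $N\alpha$ and variance at most $N\alpha(1-\alpha)$. The event $D^*\setminus D$ is $\{N-A_1<r\leqslant N-A_2\}$, so
$$q=\frac{\E(A_1-A_2)_+}{N}=\frac{\E|A_1-A_2|}{2N}\leqslant\frac{\sqrt{2N\alpha(1-\alpha)}}{2N}.$$
This proves (\ref{topk}).

(iii) By (i), (\ref{linear}) and (\ref{convex}), and since $N_i\geqslant i$,
$$J^*-J_I\leqslant\sum_{i=1}^n\frac{2n\Gamma_i}{N_i+1}\leqslant2n\Gamma_1\sum_{i=1}^n\frac1{i+1}\leqslant2n\Gamma_1\log(n+1).\qedhere$$
\end{proof}

\section{Converse results}

The next proof is a limiting form of the argument of Basu (1955) that an ancillary statistic is independent of a complete sufficient statistic.

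\begin{proof}[Proof of Theorem~\ref{Sharp}]
The value of $L_1(\psi)$ for $\psi(j)=j$ was found above. Suppose that the main assertion fails. Then there is a sequence of variance vectors, with $\min_{l>N}v_l\to\infty$, and a corresponding sequence of neutral rankings, each violating the bound.

For the $h$th ranking in this sequence, replace each $X_l$ with $l>N$ by an independent $N(0,v_l)$ variable. Let $\kappa_h(x,s)$ be the resulting probability that $(R_1,\ldots,R_N)=s$, given $(X_1,\ldots,X_N)=x$. Under any fixed prior $H$, the replacement changes the joint distribution of $(X_l)_{l>N}$ by a total variation distance of at most
$$\sum_{l>N}\int\min(1,|t|/\sqrt{v_l})\,dH(t),$$
which tends to zero. The replaced variables are independent of $(\theta_i,X_i)_{i\leqslant N}$. So the replacement changes the distribution of $(R_1,\ldots,R_N)$ by $o(1)$ under each $H$, and changes $\E\{\theta_i\psi(R_i)\}$ by $o(1)$ under $G$, for $i\leqslant N$.

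Pass to a subsequence along which each of the finitely many functions $\kappa_h(\cdot,s)$ converges weak-$*$ in $L^\infty(\mathbb R^N)$. The limits $\kappa(\cdot,s)$ are non-negative and sum to one almost everywhere, so they define a randomised assignment of distinct ranks to the first $N$ units. Let $f_H$ be the density of $H*N(0,1)$. The functions $\prod_jf_H(x_j)$ and $m_1(x_i)\prod_jf_G(x_j)$ are integrable, so we can pass to the limit in the corresponding expectations. Under $\kappa$, therefore, $(R_1,\ldots,R_N)$ is uniform over sequences of distinct ranks for every prior $H$, and under $G$,
\begin{equation}\label{violation}
\frac1N\sum_{i\leqslant N}\Cov(M_i,\psi(R_i))\geqslant L_1(\psi)+\epsilon.
\end{equation}

Fix a set $S$ of $N$ ranks. Take the probability under $\kappa$ that $\{R_1,\ldots,R_N\}=S$ given $x$, average it over the rearrangements of $x$, and subtract $\binom nN^{-1}$. Call the result $b(x)$. This function is bounded and symmetric, and
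$$\int b(x)\prod_jf_H(x_j)\,dx=0\qquad\text{for every }H.$$
Let $\bar b$ be the convolution of $b$ with the standard normal density on $\mathbb R^N$. Then $\bar b$ is symmetric and $\int\bar b\,dH^N=0$ for every $H$. Taking $H$ proportional to $\sum_{j\leqslant N}w_j\delta_{t_j}$ and extracting the coefficient of $w_1\cdots w_N$ gives $\bar b(t_1,\ldots,t_N)=0$. By completeness of the normal location family, $b=0$ almost everywhere.

Hence, under $G$, the set of ranks $S_{(1)}<\cdots<S_{(N)}$ assigned by $\kappa$ is uniform and independent of the sorted observations $X_{(1)}<\cdots<X_{(N)}$. Since $m_1$ and $\psi$ are non-decreasing, the rearrangement inequality gives
$$\sum_{i\leqslant N}m_1(X_i)\psi(R_i)\leqslant\sum_{j\leqslant N}m_1(X_{(j)})\psi(S_{(j)}).$$
Take expectations, divide by $N$, and subtract $\E\theta_1\,\E\psi(R_1)$. The right-hand side becomes $L_1(\psi)$, which contradicts (\ref{violation}).
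\end{proof}

\begin{proof}[Proof of Theorem~\ref{Impossible}]
Let $A_i\subseteq\mathbb R^n$ be the set of data vectors for which unit $i$ is top. Suppose that $P(A_i)=1/n$ for all $i$, under all priors with at most two support points.

We first show that the top unit cannot be far below any other. Choose $b$ so that, with probability greater than $1-1/n$, all $n$ errors are at most $b$ in absolute value. The prior $\delta_t$ shows that each $A_i$ contains a point whose coordinates all lie within $b$ of $t$. This holds for every $t$, so monotonicity gives
\begin{equation}\label{inner}
x_i\geqslant\max_{l\ne i}x_l+2b\quad\Longrightarrow\quad x\in A_i.
\end{equation}
Suppose that $x\in A_i$ and $x_l\geqslant x_i+2b$. Lowering all the remaining coordinates below $x_i$ keeps the point in $A_i$, but puts it in $A_l$ by (\ref{inner}). This is impossible, so
\begin{equation}\label{outer}
x\in A_i\quad\Longrightarrow\quad x_l<x_i+2b\ \text{ for all }l.
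\end{equation}

Number the units so that $v_1<v_n$. For $a>0$, let $q_l(a)$ be the probability of $A_1$ when $\theta_l=-a$ and all other parameters are zero. Under the prior $(1-\epsilon)\delta_0+\epsilon\delta_{-a}$, the probability of $A_1$ is $1/n$ for all $\epsilon$. Differentiating at $\epsilon=0$ gives $\sum_lq_l(a)=1$. By (\ref{outer}), $q_1(a)\to0$ as $a\to\infty$. By monotonicity, $q_l(a)$ is non-decreasing for $l\neq1$, with a limit $q_l(\infty)$. Therefore
\begin{equation}\label{balance}
q_1(a)=\sum_{l\neq1}\{q_l(\infty)-q_l(a)\}\geqslant q_n(\infty)-q_n(a).
\end{equation}

We now compare the two sides for large $a$. Let $\Lambda=\sum_l1/v_l$ and $p_l=1/(\Lambda v_l)$. By (\ref{outer}), on $A_1$ we have
$$X_1-\frac{\sum_{l\neq1}p_lX_l}{1-p_1}>-2b.$$
When $\theta_1=-a$ and the other parameters are zero, the left-hand side is normal with mean $-a$ and variance $1/\{\Lambda p_1(1-p_1)\}$. So for $a>2b$,
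$$q_1(a)\leqslant\exp\{-\tfrac12\Lambda p_1(1-p_1)(a-2b)^2\}.$$

Now let $\theta_n=-a$, with the other parameters zero. Consider the event that $X_n\geqslant X_1+2b$ and $X_1\geqslant X_l+2b$ for all $1<l<n$. On this event $X\notin A_1$, by (\ref{outer}), but lowering $X_n$ far enough moves $X$ into $A_1$, by (\ref{inner}). The probability of the event is therefore at most $q_n(\infty)-q_n(a)$. With $t=-ap_n$, the event contains a unit cube within a distance of $(t,\ldots,t)$ that does not depend on $a$. Since $\sum_l(t-\theta_l)^2/v_l=\Lambda p_n(1-p_n)a^2$, bounding the normal density on that cube gives
$$q_n(\infty)-q_n(a)\geqslant\exp\{-\tfrac12\Lambda p_n(1-p_n)a^2-O(a)\}.$$
We have $p_1>p_n$, and $p_1+p_n<1$ because $n\geqslant3$. Hence
$$p_1(1-p_1)-p_n(1-p_n)=(p_1-p_n)(1-p_1-p_n)>0,$$
and the two estimates contradict (\ref{balance}) for large $a$.
\end{proof}

\section{The cost of neutrality}\label{AppPrice}

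\begin{proof}[Proof of Proposition~\ref{Price}]
For any ranking, $J=\frac12\sum_{i<j}\E\{(\theta_i-\theta_j)\operatorname{sign}(R_i-R_j)\}$. In particular,
$$J_B=\frac12\sum_{i<j}\E|M_i-M_j|,\qquad J_Q=\sum_{i<j}(\Gamma_i+\Gamma_j).$$

(i) We have $\E|M_i-M_j|=\int\{H_i(1-H_j)+H_j(1-H_i)\}\,dt$. By (\ref{gini}), $\Gamma_i=\frac12\int H_i(1-H_i)\,dt$. Subtracting gives the identity.

(ii) By (\ref{gini}) and (\ref{convex}), $\frac12\E|M_i-M_j|\leqslant2\Gamma_i$ for $i<j$. Hence $J_B\leqslant2J_Q$. The first bound on $J_I$ now follows from Theorem~\ref{Efficient}(iii), since $J^*\geqslant J_Q$. The second follows from (\ref{linear}), since $N_i\geqslant N_1$.

For the last statement, let $G$ give equal mass to $0$ and $1$. Let $v_1\to0$, and let the other variances tend to infinity. Then $M_1\to\theta_1$ and $M_l\to\frac12$ for $l>1$, in $L^1$. So $J_B\to(n-1)/4$, while $J^*\leqslant n\sum_i\Gamma_i\to n/8$. The ratio of these limits tends to $\frac12$ as $n\to\infty$.

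(iii) Let $d=\theta_1-\theta_2$ and let $Z$ be standard normal, with distribution function $\Phi$. For $w>0$, define
$$u(w)=\E\bigl[d\,\{\Phi(d/\sqrt w)-\tfrac12\}\bigr].$$
The pair $i,j$ contributes $u(v_i+v_j)$ to $J_V$. For two units of equal variance, ranking by point estimates and by percentiles agree, so $2\Gamma_i=u(2v_i)$. Thus
\begin{equation}\label{jensen}
J_Q-J_V=\sum_{i<j}\left\{\frac{u(2v_i)+u(2v_j)}2-u(v_i+v_j)\right\}.
\end{equation}
If $p$ is the density of $d$, differentiation gives $u'(w)=-\frac12\E\{Z^2p(\sqrt wZ)\}$.

The density $p$ is symmetric, and it is non-increasing on $(0,\infty)$ (Hodges and Lehmann, 1954). Indeed, a unimodal density is a mixture of indicators of nested intervals, and the overlap of two nested intervals does not increase as one of them is shifted further in either direction. As $p$ is not constant on $(0,\infty)$, the derivative $u'$ is strictly increasing. So each term in (\ref{jensen}) is non-negative, and is positive if $v_i\neq v_j$.

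These terms are bounded continuous functions of $(v_i,v_j)$. Under the stated convergence of the variances, $(J_Q-J_V)/n^2$ therefore has a positive limit. Theorem~\ref{Efficient}(iii) gives $J_I\geqslant J_Q-O(n\log n)$, which completes the proof.
\end{proof}

\end{document}
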